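# Quantum stochastic linear quadratic control theory: Generic failure of optimal feedback and the critical regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $dx=u\,dW$ driven by Fermion Brownian motion. The cost consists of the control energy and the terminal weight $x\mapsto\frac12(gx+xg)$, and optimal controls exist uniquely. We show that, for a Baire generic even, positive, invertible $g$ in the Clifford $C^*$-algebra, no feedback law is optimal for all initial times and states. Any law that reproduces the optimal controls, linear or not, has a dense set of closed-loop solutions. This still occurs when the dependence of $g$ on the noise in each dyadic interval of length $h$ is $O((\log 1/h)^{-1/2})$. The exponent is sharp: for $0\le g\le1$, any exponent larger than $1/2$ yields an optimal feedback law. For the square integrable feedback operators of Wang, Wang and Zhao, the critical Hölder modulus is $h^{1/2}$.

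## 1. Introduction

Much of the value of linear quadratic control lies in the feedback form of its solutions. For systems driven by Fermion Brownian motion, Wang, Wang and Zhao [15] relate optimal feedback to a quantum Riccati equation. Such a criterion leaves open whether positive weights guarantee a feedback, as they do for classical finite-dimensional systems. We show that they do not, even when the terminal cost is the second moment of an observable. We also find the regularity at which feedback is lost.

Take the time horizon to be $1$. Let $\Psi(\phi)$, $\phi\in L^2([0,1];\mathbb R)$, be the self-adjoint Fermion fields, with $\Psi(\phi)^2=\|\phi\|^2$. They generate a von Neumann algebra $\mathscr C$ with norm $\|\cdot\|_\infty$ and tracial state $m$. Put $W(t)=\Psi(\chi_{[0,t]})$ and $H=L^2(\mathscr C)$. We write $\|\cdot\|$ for Hilbert space norms and for the norm of $\mathcal L(H)$.

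Let $\mathscr C_t$ be generated by the fields supported in $[0,t]$, and $\mathscr C^J$ by those supported outside an interval $J$. The corresponding conditional expectations are $E_t$ and $E^J$, and $H_t=E_tH$.

For $g\in\mathscr C$ with $g\ge0$, put $G_gx=\frac12(gx+xg)$. Consider the system

$$dx(t)=u(t)\,dW(t)\quad\text{in }[s,1],\qquad x(s)=\eta\in H_s, \tag{1.1}$$

where $u$ belongs to the space $\mathcal U[s,1]$ of adapted square integrable processes. The cost is

$$\mathcal J(s,\eta;u)=\frac12\int_s^1\|u(t)\|^2dt+\frac12\langle G_gx(1),x(1)\rangle. \tag{1.2}$$

**Problem (QSLQ)$_g$.** Given $(s,\eta)$, minimize (1.2) over $\mathcal U[s,1]$. The minimum is denoted by $V(s,\eta)$.

This is the problem of [15] with $A=B=C=M=0$, $U=H$, $D(t)=E_t$, $R=1$ and $G=G_g$, since the non-adapted part of a control only adds to the cost. Measurability of operator-valued functions is understood in the strong sense.

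If $\eta$ is self-adjoint, so is the optimal trajectory. For self-adjoint $x$ one has $\langle G_gx,x\rangle=m(gx^2)$, the second moment of the observable $x$ in the unnormalized state with density $g$.

**Definition 1.1** ([15]). The problem is *closed-loop solvable on $[t_0,1]$* if there is $\Theta\in L^2([t_0,1];\mathcal L(H))$ such that $u=\Theta x$ is optimal for every initial state in $H_{t_0}$.

The second notion asks for one rule at all initial times, but imposes no regularity on it.

**Definition 1.2.** A *feedback law* is an arbitrary family of maps $\theta(t,\cdot):H_t\to H_t$. A *closed-loop solution* from $(s,\eta)$ is a control $u\in\mathcal U[s,1]$ with $u(t)=\theta(t,x(t))$ a.e. The law is *optimal* if, from every $(s,\eta)$, closed-loop solutions exist and all of them are optimal controls.

Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. Let $\mathscr P_j$ be the finite-dimensional algebra generated by $\Psi(\chi_J)$, $J\in\mathcal D_j$. We measure regularity by

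$$\omega_j(g)=\max_{J\in\mathcal D_j}\|g-E^Jg\|_\infty .$$

A positive nonincreasing sequence $w=(w_j)_{j\ge0}$ is *admissible* if $\inf_j w_{j+1}/w_j>2^{-1/2}$. Let $\mathfrak A_w$ be the closure of the even self-adjoint elements of $\bigcup_j\mathscr P_j$ in the norm

$$\|g\|_w=\|g\|_\infty+\sup_j\omega_j(g)/w_j .$$

Its positive invertible elements form an open set $\mathfrak A_w^+$. For $w\equiv1$, the space $\mathfrak A_w$ is the even self-adjoint part of the Clifford $C^*$-algebra, with its usual topology.

**Theorem 1.1.** *Let $w$ be admissible. For all $g$ in a dense $G_\delta$ subset of $\mathfrak A_w^+$:*

**(i)** *Problem (QSLQ)$_g$ is not closed-loop solvable on any $[t_0,1]$ with $0<t_0<1$.*

*If $\sum_jw_j^2=\infty$, the subset can be chosen so that the following also hold.*

**(ii)** *For every $(s,\eta)$ and every control $u$, the continuous nondecreasing function*
$$t\mapsto V(t,x(t))+\frac12\int_s^t\|u(r)\|^2dr$$
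*has derivative zero almost everywhere.*

**(iii)** *Let $\theta$ be a feedback law for which the optimal control from every initial pair is a closed-loop solution. Then the closed-loop solutions from each $(s,\eta)$ are dense in $\mathcal U[s,1]$. In particular, no optimal feedback law exists.*

The function in (ii) increases by $\mathcal J-V$, which is positive unless $u$ is optimal. Hence no identity $\mathcal J-V=\int_s^1\ell(t,x(t),u(t))\,dt$ can hold for all initial pairs and controls. This excludes every Riccati equation that permits completion of squares.

**Theorem 1.2.** *Let $g\in\mathscr C$ and $g\ge0$.*

**(i)** *If $\omega_j(g)=O(2^{-j/2})$, then Problem (QSLQ)$_g$ is closed-loop solvable on every $[t_0,1]$, with one bounded $\Theta(\cdot)$.*

**(ii)** *If $g\le1$ and $\omega_j(g)=O(j^{-\alpha})$ for some $\alpha>1/2$, then there is an optimal feedback law $\theta$. Moreover, every control satisfies*
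$$\frac12\int_s^1\|u-\theta(t,x)\|^2dt\le\mathcal J(s,\eta;u)-V(s,\eta)\le\int_s^1\|u-\theta(t,x)\|^2dt .$$

The sequences $2^{-\alpha j}$, $0\le\alpha<1/2$, and $(j+2)^{-1/2}$ are admissible. Thus, among weights $0\le g\le1$, the bound $\omega_j(g)=O(2^{-\alpha j})$ guarantees closed-loop solvability exactly when $\alpha\ge1/2$. The bound $\omega_j(g)=O(j^{-\alpha})$ guarantees an optimal feedback law exactly when $\alpha>1/2$. We do not decide whether $\sum_j\omega_j(g)^2<\infty$ suffices in Theorem 1.2(ii), or whether $g\le1$ can be dropped there.

For classical noise and matrix coefficients, optimal feedback under positivity assumptions goes back to Bismut [2] and Tang [14]. Lü, Wang and Zhang [8] showed that the gain may leave a prescribed integrability class, and Theorem 1.1(i) is an obstruction of that type. Wei, Yong and Yu [17] treated classical problems with operator coefficients in open loop. Wei and Yong [16] characterize their closed-loop solvability and construct feedback under additional structural conditions.

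Feedback is closely tied to triangular factorization [4, 5]. The closest predecessor of Theorem 1.1(ii) is therefore Larson's theorem [7], that every continuous nest admits a positive invertible operator with no such factorization. That theorem concerns general operators. Here the obstruction is generic among the multiplication weights $G_g$, affects every trajectory, and has a sharp regularity exponent. Our category argument follows the pattern of Simon [13], and the threshold resembles the square Dini condition for elliptic measure [3]. No result of [15] is used.

There are two main difficulties.

- For one-sided multiplication the function in Theorem 1.1(ii) is always absolutely continuous (Remark 2.1). The obstruction must come from the interaction of left and right multiplication, which is of second order in a perturbation of $g$.
- Summing estimates scale by scale gives Theorem 1.2(ii) only for $\alpha>1$. The first-order terms are noncommutative paraproducts, whose norms are not controlled by the operator norms of their symbols [9].

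For the first, we perturb $g$ by anticommuting products of fields, in the manner of Jordan and Wigner. A perturbation of size $w_j$ at each scale then biases the excess cost by an amount proportional to $\sum w_j^2$. For the second, we estimate the paraproducts on bounded vectors with a logarithmic loss.

Section 2 reformulates the problem through projections. Section 3 constructs the perturbation, and Section 4 proves the two theorems. The appendix contains the paraproduct estimate.

## 2. Preliminaries

For $J=[a,b]$, put $\Delta_J=E_b-E_a$, and let $J^-$ and $J^+$ be its left and right halves. Left and right multiplication by $z$ are denoted by $L_z$ and $R_z$. We use the following standard facts; see [1] for the stochastic calculus.

- The maps $E_t$ and $E^J$ are commuting orthogonal projections on $H$ and contractions on $\mathscr C$. The family $E_t$ is strongly continuous. Also $E_bE^{[a,b]}=E_a$, and $E^JE^{J'}=E^{J\cup J'}$ when $J\cup J'$ is an interval.
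- Each $\xi\in H$ has a unique representation $\xi=m(\xi)+\int_0^1\dot\xi\,dW$ with $\dot\xi\in\mathcal U[0,1]$, and $\|\Delta_J\xi\|^2=\int_J\|\dot\xi\|^2dt$.
- The reflection in a vector $\phi$ induces a trace-preserving automorphism of $\mathscr C$. An even polynomial in fields orthogonal to $\phi$ commutes with $\Psi(\phi)$.

Let $z=\Psi(\phi_1)\cdots\Psi(\phi_n)$ with unit vectors $\phi_i$. Replacing the $\phi_i$ by $(1-\chi_J)\phi_i$ one at a time gives

$$\|z-E^Jz\|_\infty\le2\sum_i\|\chi_J\phi_i\|. \tag{2.1}$$

For $X\in\mathcal L(H)$, put $\Omega_j(X)=\max_{J\in\mathcal D_j}\|[X,E^J]\|$. This seminorm obeys the Leibniz inequality, and $\Omega_j(L_z),\Omega_j(R_z)\le2\omega_j(z)$. Since $\Delta_JE^J=0$ and $E^JE_a=E_a$,

$$\|\Delta_JXE_a\|\le\Omega_j(X),\qquad J=[a,b]\in\mathcal D_j. \tag{2.2}$$

Fix $\Lambda\ge1+\|g\|_\infty$, and define

$$Q=1+G_g,\qquad Z=Q^{-1},\qquad P_t=(E_tZ|_{H_t})^{-1}E_t,\qquad \Pi_t=ZP_t.$$

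Then $E_t\le P_t\le\Lambda E_t$, $E_t\Pi_t=E_t$, $\Pi_tE_t=\Pi_t$ and $\Omega_j(Z)\le2\omega_j(g)$.

As $Q\Pi_t=P_t$ is self-adjoint, $\Pi_t$ is the orthogonal projection onto $ZH_t$ for the norm $\|\xi\|_Q^2=\langle Q\xi,\xi\rangle$. These projections increase to $\Pi_1=1$. They are strongly continuous, because $P_t=(E_tZE_t+1-E_t)^{-1}E_t$. Let $\Pi(\cdot)$ be their spectral measure on $(0,1]$, and define the nonatomic measure

$$\mu_\xi=\|\Pi(\cdot)\xi\|_Q^2 .$$

**Lemma 2.1.** *The optimal control from $(s,\eta)$ is unique and has terminal state $\Pi_s\eta$. Any control with terminal state $\xi$ satisfies*

$$V(t,x(t))+\frac12\int_s^t\|u\|^2dr=V(s,\eta)+\frac12\mu_\xi((s,t]). \tag{2.3}$$

*Proof.* Controls correspond bijectively to vectors $\xi$ with $E_s\xi=\eta$, through $x(t)=E_t\xi$. The Itô isometry gives
$$2\mathcal J=\|\xi\|_Q^2-\|\eta\|^2=\|\Pi_s\eta\|_Q^2-\|\eta\|^2+\|\xi-\Pi_s\eta\|_Q^2 .$$
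This proves the first assertion. It also shows that $2V(t,x(t))=\|\Pi_t\xi\|_Q^2-\|x(t)\|^2$, which gives (2.3). ∎

For $J=[a,b]$, put $r_J=E_b(\xi-\Pi_a\xi)\in\Delta_JH$. This is the deviation during $J$ from the plan that was optimal at time $a$. With $c(J)$ the midpoint of $J$, define

$$S_j\xi=E_0\xi+\sum_{J\in\mathcal D_j}r_J,\qquad M_j=\sum_{J\in\mathcal D_j}\Delta_{J^+}ZP_{c(J)}\Delta_{J^-}.$$

The summands of $M_j$ act on mutually orthogonal subspaces, so (2.2) gives $\|M_j\|\le2\Lambda\omega_{j+1}(g)$.

**Lemma 2.2.** *The operators $S_j$ are invertible, and $S_j\Pi_t=E_tS_j$ for $t\in2^{-j}\mathbb Z\cap[0,1]$. Moreover,*

$$\mu_\xi(J)=\langle P_br_J,r_J\rangle,\qquad \|S_j\xi\|^2\le\|\xi\|_Q^2\le\Lambda\|S_j\xi\|^2,\qquad S_{j+1}=(1-M_j)S_j. \tag{2.4}$$

*Proof.* We have $(\Pi_b-\Pi_a)\xi=\Pi_br_J$. This gives the first formula, and summation over $J$ gives the inequalities. Next, $r_{J^-}=\Delta_{J^-}r_J$ and
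$$r_{J^+}=r_J-E_b\Pi_{c(J)}r_{J^-}=\Delta_{J^+}r_J-\Delta_{J^+}\Pi_{c(J)}r_{J^-},$$
which is the recursion. Invertibility follows from $M_j^2=0$ and $(1-S_0)^2=0$. Finally, replacing $\xi$ by $\Pi_t\xi$ leaves $r_J$ unchanged if $b\le t$, and makes it zero if $a\ge t$. ∎

**Lemma 2.3.** *If a subsequence of $(S_j)$ converges strongly to $S$, then there is an optimal feedback law $\theta$. For every control, $2(\mathcal J-V)$ lies between $\int_s^1\|u-\theta(t,x)\|^2dt$ and $\Lambda$ times this integral.*

*Proof.* The inequalities in (2.4) pass to $S$, and $S\Pi_t=E_tS$ for all $t$ by continuity. Hence $E_tS=E_tSE_t$. For $x\in H_t$, set
$$\theta(t,x)=\lim_{h\downarrow0}\frac1h\int_{t-h}^t(x-Sx)^{\boldsymbol\cdot}(r)\,dr$$
when $t>0$ and the limit exists, and $\theta(t,x)=0$ otherwise.

Along a trajectory $x(t)=E_t\xi$, Lebesgue's differentiation theorem gives $u(t)-\theta(t,x(t))=(S\xi)^{\boldsymbol\cdot}(t)$ a.e. Therefore
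$$\int_s^1\|u-\theta(t,x)\|^2dt=\|(1-E_s)S\xi\|^2=\|S(\xi-\Pi_s\xi)\|^2 .$$
Since $2(\mathcal J-V)=\|\xi-\Pi_s\xi\|_Q^2$, the estimate follows. It shows that a control is a closed-loop solution exactly when it is optimal. ∎

**Remark 2.1.** Suppose $G_g$ is replaced by $L_g$, and put $v=(1+g)^{-1}$. Then
$$r_J=\Delta_J\xi-(\Delta_Jv)(E_av)^{-1}E_a\xi .$$
For bounded $\xi$ this gives $\mu_\xi(J)\le C_\xi(\|\Delta_J\xi\|^2+\|\Delta_Jv\|^2)$. By density, every $\mu_\xi$ is absolutely continuous. The same argument applies to classical Brownian motion, so the singularity in Theorem 1.1 is a noncommutative effect.

## 3. A multiscale perturbation for Problem (QSLQ)$_g$

Fix integers $2\le p\le q$ and numbers $\kappa_p\ge\dots\ge\kappa_q>\kappa_{q+1}=0$. Put

$$N=q+3,\qquad \tau=1-2^{1-p},\qquad c_l=\kappa_l-\kappa_{l+1},\qquad \beta=\sum_{l=p}^q\kappa_l .$$

Let $\varsigma$ take the values $+1,-1,+1,\dots$ on the successive intervals of $\mathcal D_N$. For a dyadic interval $A$, define two functions supported in $A$ by their values on its four quarters:

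$$h_A=|A|^{-1/2}(1,1,-1,-1),\qquad \psi_A=|A|^{-1/2}(-1,1,1,-1).$$

Thus $\psi_A=(h_{A^+}-h_{A^-})/\sqrt2$ is Petermichl's dyadic shift [10] of the Haar function $h_A$.

For $A\subset[0,\tau]$ of level $l(A)\in[p,q]$, put
$$e_A=(h_A+\varsigma\psi_A)/\sqrt2 .$$
These functions are orthonormal, since the $h_A$ and $\psi_A$ are constant on each interval of $\mathcal D_{N-1}$. Let $f_0,f_p,\dots,f_q$ be distinct Rademacher functions of order greater than $p$, restricted to $[\tau,1]$ and normalized. All the $e_A$ and $f_i$ have mean zero on each interval of $\mathcal D_p$.

For $p\le l\le q$, let $\sigma_l$ be the product
$$\Psi(f_0)\Psi(f_l)\prod_{p\le l(A)\le l}\Psi(e_A),$$
multiplied by $1$ or $i$ so that it is a self-adjoint unitary. Define

$$\mathcal K=\frac12\sum_{l=p}^qc_l(1-L_{\sigma_l}R_{\sigma_l}),\qquad K\phi=\sum_A\kappa_{l(A)}\langle e_A,\phi\rangle e_A .$$

**Lemma 3.1.** *With an absolute constant $C$, the following hold.*

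**(a)** *The $\sigma_l$ are even, anticommute pairwise and commute with $\mathscr P_p$. Moreover,*
$$\omega_j(\sigma_l)\le C\min\{1,2^{(l-j)/2}\},\qquad \|\mathcal K\|\le\kappa_p,\qquad \sum_{j>p}\Omega_j(\mathcal K)\le C\beta .$$

**(b)** *If $y\in\mathscr P_p$ and $\phi$ is supported in $[0,\tau]$, then $\mathcal Ky=0$ and $\mathcal K(y\Psi(\phi))=y\Psi(K\phi)$.*

**(c)** *Let $I\in\mathcal D_p$ and $I\subset[0,\tau]$. With $J$ ranging over the dyadic subintervals of $I$ of levels $p,\dots,N-1$,*
$$\sum_J\langle\varsigma\chi_{J^+},K\chi_{J^-}\rangle=\frac{\beta|I|}{16}.$$

*Proof.* (a) Each level contains an even number of the $e_A$. So the products over $A$ commute with one another and with the elements $\Psi(f_0)\Psi(f_l)$, and the latter anticommute pairwise. All these factors commute with $\mathscr P_p$.

For $j\ge l$, an interval of $\mathcal D_j$ overlaps at most one $A$ of each level up to $l$. Since $|e_A|\le(2/|A|)^{1/2}$ and $|f_i|\le2^{p/2}$, (2.1) gives the bound on $\omega_j(\sigma_l)$. The other two bounds follow from $\sum_lc_l=\kappa_p$ and $\sum_lc_l(l-p+1)=\beta$.

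(b) Conjugation by $\sigma_l$ changes the sign of each field occurring in $\sigma_l$, and fixes the fields orthogonal to these. Now use $\sum_{l\ge l(A)}c_l=\kappa_{l(A)}$.

(c) The rectangles $J^+\times J^-$ tile the set of $(t,t')\in I^2$ for which the $\mathcal D_N$-interval of $t'$ precedes that of $t$. Hence each $A\subset I$ contributes $\kappa_{l(A)}$ times

$$\sum_{J'\in\mathcal D_N}\int_{J'}\varsigma e_A\cdot\int_0^{\min J'}e_A. \tag{3.1}$$

Put $d=2^{-N}$ and $F(t)=\int_0^th_A$. On $[t,t+2d]\in\mathcal D_{N-1}$, the functions $h_A$ and $\psi_A$ have constant values $h$ and $\psi$ with $h^2=\psi^2$. The two halves of this interval contribute
$$\frac d2\Big[(h+\psi)F(t)-(h-\psi)\big(F(t)+d(h+\psi)\big)\Big]=d\,\psi F(t)=\frac12\int_t^{t+2d}\psi_A(F-d\,h_A).$$
Since $\int\psi_Ah_A=0$ and $\int\psi_AF=|A|/8$, the sum (3.1) equals $|A|/16$. Summing over $A$ proves (c). ∎

Let $\mathfrak B_k$ be the finite-dimensional $*$-algebra generated by $L_z$ and $R_z$ for even $z\in\mathscr P_k$. The next result shows that $\mathcal K$ biases $\mu_\xi$ by a fixed amount, however small $\|\mathcal K\|$ is.

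**Proposition 3.2.** *For each $\Lambda\ge1$ there are $\beta_0,\kappa_*,\gamma\in(0,\frac12)$ with the following property. Let $p$ be sufficiently large in terms of $k$ and $\Lambda$, and let $\beta=\beta_0$ and $\kappa_p\le\kappa_*$. Suppose that $g\ge0$, $1+\|g\|_\infty\le\Lambda$, and*

$$E_\tau ZE_\tau=E_\tau(X-B\mathcal K)E_\tau \tag{3.2}$$

*for self-adjoint $X,B\in\mathfrak B_k$ with $\|X\|\le\Lambda$ and $\Lambda^{-1}\le B\le\Lambda$. Then*
$$\int_I\varsigma\,d\mu_\xi\ge\gamma\,\mu_\xi(I)$$
*for all $\xi\in\mathscr P_p$ and all $I\in\mathcal D_p$ contained in $[0,\tau]$.*

*Proof.* Expand $Y\in\mathfrak B_k$ in a fixed basis of operators $L_zR_{z'}$, and apply $E^J$ to each $z$ and $z'$. Call the result $Y^J$, taking its self-adjoint part when $Y=Y^*$. By (2.1), there is a constant $C_k$ such that, for $J\in\mathcal D_j$,

$$\|Y-Y^J\|+\Omega_j(Y)\le C_k2^{-j/2}\|Y\|. \tag{3.3}$$

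Let $p\ge k$ and put $\varepsilon=\kappa_p+C_k2^{-p/2}$. We assume that $\beta\le1$ and that $\varepsilon$ is small. All other constants depend only on $\Lambda$. Write $I=[a,b]$ and $r=r_I$.

**Step 1.** We determine the form of $r$. The space $\mathscr P_p$ is invariant under $E_a$, $E_b$ and $X$, and is annihilated by $\mathcal K$. By (3.2), $E_aZ$ preserves the finite-dimensional space $\mathscr P_p\cap H_a$. Hence $P_a\xi$ belongs to this space, and
$$r=\Delta_I(\xi-XP_a\xi)=v\Psi(\chi_I)\quad\text{for some }v\in\mathscr P_p\cap H_a .$$

The operator $E_bX^I|_{H_b}$ is within $C\varepsilon$ of $E_bZ|_{H_b}$. It therefore has an inverse $P$ with $\frac12\le P\le2\Lambda$. It commutes with $E_t$ for $t\in I$ and with $R_{\Psi(\chi_I)}$, and it preserves $\mathscr P_p\cap H_a$. Consequently,

$$\|P_t-PE_t\|\le C\varepsilon\quad(t\in I),\qquad Pr=y\Psi(\chi_I),\qquad |I|\,\|y\|^2\ge\tfrac14\|r\|^2, \tag{3.4}$$

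where $y=Pv\in\mathscr P_p\cap H_a$.

**Step 2.** We expand $f=\Delta_IS_N\xi=(1-M_{N-1})\cdots(1-M_p)r$. Put $d_j=\Omega_{j+1}(X-B\mathcal K)$. By (2.2), (3.2), (3.3) and Lemma 3.1(a),
$$\|M_j\Delta_I\|\le\Lambda d_j,\qquad \sum_{j\ge p}d_j\le C(\beta+\varepsilon).$$
Thus $\|f-r\|\le C(\beta+\varepsilon)\|r\|$. The terms of order at least two in the product have total norm at most $C(\beta+\varepsilon)^2\|r\|$.

Replacing $P_{c(J)}$ by $P$ in $M_jr$ costs at most $C\varepsilon d_j\|r\|$. After this replacement, the total contribution of $X$ is at most $C\sum_{j>p}\Omega_j(X)\|r\|\le C\varepsilon\|r\|$. Therefore

$$\|f-r-f'\|\le C(\beta^2+\varepsilon)\|r\|,\qquad f'=\sum_J\Delta_{J^+}B\mathcal K\Delta_{J^-}Pr, \tag{3.5}$$

with $J$ as in Lemma 3.1(c).

**Step 3.** We compute the bias. Let $\Sigma=\sum\varsigma|_{J'}\Delta_{J'}$, the sum being over $J'\in\mathcal D_N$ with $J'\subset I$. This operator commutes with $P$, and $\langle\Sigma Pr,r\rangle=\langle y,v\rangle\int_I\varsigma=0$. By (2.4), (3.4) and (3.5),
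$$\int_I\varsigma\,d\mu_\xi=\langle\Sigma Pf,f\rangle+O(\varepsilon)\|r\|^2=2\operatorname{Re}\langle\Sigma Pr,f'\rangle+O(\beta^2+\varepsilon)\|r\|^2 .$$

The function $\phi=K\chi_{J^-}$ has mean zero on every interval of $\mathcal D_p$, so $B(y\Psi(\phi))=(By)\Psi(\phi)$. For any $\phi'$,
$$\langle y\Psi(\phi'),(By)\Psi(\phi)\rangle=\langle y,By\rangle\langle\phi',\phi\rangle .$$
Indeed, this is clear for $\phi'=\phi$, and for $\phi'\perp\phi$ the left side vanishes by reflection in $\phi$. Parts (b) and (c) of Lemma 3.1 now give $\langle\Sigma Pr,f'\rangle=\beta|I|\langle y,By\rangle/16$. Hence
$$\int_I\varsigma\,d\mu_\xi\ge\Big(\frac{\beta}{32\Lambda}-C\beta^2-C\varepsilon\Big)\|r\|^2 .$$
Choose $\beta=\beta_0$ small, and then require $\varepsilon$ to be small enough that the bracket is at least $\beta_0/(64\Lambda)$. Since $\mu_\xi(I)\le\Lambda\|r\|^2$, the result follows. ∎

## 4. The main results

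### 4.1. Proof of Theorem 1.1

In Steps 1–3 we assume that $\sum_jw_j^2=\infty$.

**Step 1.** We realize (3.2) near any given $g_*\in\mathfrak A_w^+$. Apply Proposition 3.2 with $\Lambda=(2+\|g_*\|_\infty)^3$. Choose $g_0\in\mathscr P_k\cap\mathfrak A_w^+$ close to $g_*$, and then any sufficiently large $p$. For $p\le l\le q$, set
$$\kappa_l=\delta^2w_l^2,\qquad \delta^2=\beta_0\Big/\sum_{l=p}^qw_l^2,\qquad \zeta=\sum_{l=p}^q\sqrt{c_l}\,\sigma_l,\qquad g=g_0+\zeta .$$

Anticommutation gives $\zeta^2=\kappa_p$ and $\|\sum_{l>j}\sqrt{c_l}\,\sigma_l\|_\infty\le\delta w_j$. By Lemma 3.1(a) and admissibility,
$$\omega_j(\zeta)\le2\delta w_j+C\delta\sum_{l\le j}w_l2^{(l-j)/2}\le C_w\delta w_j .$$
As $q\to\infty$ we have $\delta\to0$. So $\|\zeta\|_w\to0$ and $\kappa_p\to0$, while $\beta=\beta_0$.

Put $Q_0=1+G_{g_0}$ and $Y=\frac12(L_\zeta+R_\zeta)$. These operators commute, and
$$Y^2=\tfrac12(\kappa_p+L_\zeta R_\zeta),\qquad Y^3=\kappa_pY .$$
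With $B=Q_0^{-1}(Q_0^2-\kappa_p)^{-1}$, it follows that
$$Z=(Q_0+Y)^{-1}=Q_0^{-1}-Q_0BY+BY^2 .$$

For $p\le l\le q$, the reflection in $f_l$ fixes $H_\tau$ and $g_0$. It changes the sign of $\sigma_l$ and fixes the other $\sigma_{l'}$. Averaging $Z$ over the group generated by these reflections does not change $E_\tau ZE_\tau$. The averaging replaces $Y$ by $0$ and $Y^2$ by $\kappa_p-\mathcal K$. This is (3.2) with $X=Q_0^{-1}+\kappa_pB$.

Since $\|X\|\le2$ and $\|Q_0\|^{-3}\le B\le2$, Proposition 3.2 applies. We have obtained weights $g$ arbitrarily close to $g_*$, with $p$ arbitrarily large and with $\gamma$ depending only on $g_*$.

**Step 2.** We show that $\mu_\xi$ is generically singular. For $\xi\in\bigcup_k\mathscr P_k$, consider the Hellinger sums
$$\mathcal H_j(g)=\sum_{J\in\mathcal D_j}\sqrt{|J|\,\mu_\xi(J)} .$$
They are continuous in $g$ and nonincreasing in $j$. Their limit $\mathcal H$ is upper semicontinuous, so its points of continuity form a dense $G_\delta$ subset of $\mathfrak A_w^+$. Let $g_*$ be such a point, and take $g$ from Step 1.

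For $I$ as in Proposition 3.2, the sets $I\cap\{\varsigma=1\}$ and $I\cap\{\varsigma=-1\}$ have equal length. Applying the Cauchy–Schwarz inequality on each gives
$$\sum_{J\in\mathcal D_N,\,J\subset I}\sqrt{|J|\mu_\xi(J)}\le\frac{\sqrt{1+\gamma}+\sqrt{1-\gamma}}2\sqrt{|I|\mu_\xi(I)}\le\Big(1-\frac{\gamma^2}8\Big)\sqrt{|I|\mu_\xi(I)} .$$
Adding the contribution of $[\tau,1]$, we obtain for $j\le p$
$$\mathcal H(g)\le(1-\gamma^2/8)\,\mathcal H_j(g)+(2^{1-p}\Lambda)^{1/2}\|\xi\| .$$

Let $g\to g_*$ with $p\to\infty$, and then let $j\to\infty$. This gives $\mathcal H(g_*)\le(1-\gamma^2/8)\mathcal H(g_*)$, so $\mathcal H(g_*)=0$. If $\varphi$ is the density of the absolutely continuous part of $\mu_\xi$, then $\int\sqrt\varphi\le\mathcal H_j$ for all $j$. Thus $\mu_\xi$ is singular at $g_*$.

Intersect these $G_\delta$ sets over a countable family of $\xi$ that is dense in $H$. For each weight in the intersection, the spectral measure $\Pi(\cdot)$ is carried by a Borel set $\mathcal N$ of Lebesgue measure zero. Now (2.3) proves (ii).

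**Step 3.** We prove (iii). Take any control from $(s,\eta)$, with terminal state $\xi$. Choose compact sets $\mathcal N_n\subset\mathcal N\cap(s,1)$ with $\mu_\xi((s,1]\setminus\mathcal N_n)\to0$, and put
$$\xi_n=\Pi_s\xi+\Pi(\mathcal N_n)\xi .$$
Then $E_s\xi_n=\eta$ and $\xi_n\to\xi$. The corresponding controls $u_n$ therefore converge to the given one.

If $(a,b)$ is a component of $(s,1)\setminus\mathcal N_n$, then $\Pi_b\xi_n=\Pi_a\xi_n$, and hence $E_b\xi_n=E_b\Pi_a\xi_n$. So on $[a,b]$ the pair $(x_n,u_n)$ coincides with the optimal pair from $(a,x_n(a))$. By hypothesis, $u_n=\theta(t,x_n)$ a.e. there. The countably many components cover almost all of $[s,1]$, so $u_n$ is a closed-loop solution.

**Step 4.** We prove (i) for any admissible $w$. Suppose that $\Theta$ is as in Definition 1.1 and $0<t_0<1$. For $y\in H_{t_0}$, the vector $\xi=Zy$ is an optimal terminal state. Hence $\|\dot\xi(t)\|\le\|\Theta(t)\|\,\|y\|$ a.e. on $[t_0,1]$, and
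$$\|\Delta_JZE_{t_0}\|^2\le\int_J\|\Theta\|^2dt,\qquad J\subset[t_0,1].$$
It follows that, for some $n\ge1$, the weight $g$ lies in the relatively closed set
$$\mathcal F_n=\Big\{g\in\mathfrak A_w^+:\sum_{J\in\mathcal D_j,\ J\subset[1-2^{-n},1]}\|\Delta_JZE_{2^{-n}}\|^2\le n\ \text{ for all }j\ge n\Big\}.$$
It remains to show that $\mathcal F_n$ has empty interior.

Let $g_0\in\mathscr P_k\cap\mathfrak A_w^+$ and $j>\max\{k,n\}$. The self-adjoint unitaries $\pi_J=i\Psi(h_J)\Psi(\psi_J)$, $J\in\mathcal D_j$, commute with one another and with $g_0$. Select $j-n$ of them with $J\subset[0,2^{-n}]$. They have $2^{j-n}$ nonzero joint spectral projections. Label these as $z_J$ by the intervals $J\in\mathcal D_j$ in $[1-2^{-n},1]$, and put $\zeta=\sum_Jz_J\pi_J$.

The element $\zeta$ is an even self-adjoint unitary. For each $J\in\mathcal D_j$ it has the form $\zeta'+\zeta''\pi_J$ with contractions $\zeta',\zeta''\in\mathscr C^J$. By (2.1), $\omega_i(\zeta)\le C\min\{1,2^{(j-i)/2}\}$, and so $\|\zeta\|_w\le C_w/w_j$.

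Set $g=g_0+\varepsilon\zeta$ with $\varepsilon=\delta w_j$, so that $\|g-g_0\|_w\le C_w\delta$. With $\rho=1+g_0$, we have $Zz_J=z_J(\rho+\varepsilon\pi_J)^{-1}$. Reflection in $h_J$ removes the term that is odd in $\pi_J$ and gives
$$\langle z_J\pi_J,Zz_J\rangle=-\varepsilon\,m\big(z_J(\rho^2-\varepsilon^2)^{-1}\big).$$
Since $z_J\in H_{2^{-n}}$ and $z_J\pi_J\in\Delta_JH$, we get $\|\Delta_JZE_{2^{-n}}\|\ge\varepsilon\|\rho\|_\infty^{-2}$.

The sum defining $\mathcal F_n$ is therefore at least $2^{j-n}\delta^2w_j^2\|\rho\|_\infty^{-4}$. By admissibility this tends to infinity with $j$, for every fixed small $\delta>0$. The elements $g_0$ are dense, so $\mathcal F_n$ has empty interior. ∎

### 4.2. Proof of Theorem 1.2

**Step 1.** We prove (i). Here $\|M_j\|\le C2^{-j/2}$, so $S_j\to S$ in norm. For $J=[a,b]\in\mathcal D_j$,
$$\Delta_J(1-S)=\Delta_J\Pi_a+\sum_{i\ge j}\Delta_JM_iS_i,$$
and this operator has norm at most $C|J|^{1/2}$. Hence, for each $\xi$, we have $\|(\xi-S\xi)^{\boldsymbol\cdot}(t)\|\le C\|\xi\|$ a.e.

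By separability there is a bounded, strongly measurable $\Theta(\cdot)$ with $\Theta(t)\xi=(\xi-S\xi)^{\boldsymbol\cdot}(t)$ a.e. for each $\xi$. Since $E_{t'}S=E_{t'}SE_{t'}$, for almost every $t$ we have $\Theta(t)E_{t'}=\Theta(t)$ for all rational $t'>t$. Thus $\Theta(t)E_t=\Theta(t)$ a.e. Along every trajectory, $\Theta(t)x(t)$ then agrees a.e. with the law of Lemma 2.3. This proves (i).

In the remaining steps we assume the hypotheses of (ii) and take $\Lambda=2$. By Lemma 2.3 and (2.4), it suffices to show that $S_{2^i}\xi$ converges for each $\xi\in\mathscr C$.

**Step 2.** We collect bounds in $\|\cdot\|_\infty$. As an operator on $\mathscr C$, $1-\frac23Q$ has norm at most $\frac13$. The Neumann series shows that $\frac32Z-1$ has norm at most $\frac12$ on $\mathscr C$. A second Neumann series shows that $P_t$ and $\Pi_t$ have norm at most $3$ on $\mathscr C$. Put
$$[z]_l=\sup\{\|\Delta_Jz\|_\infty:\ J\in\mathcal D_j,\ j\ge l\}.$$
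The definitions of $S_n$ and $M_j$ then give

$$[S_n\xi]_n\le C\|\xi\|_\infty,\qquad [M_jz]_{j+1}\le C[z]_j. \tag{4.1}$$

For $n\ge3$ and an interval of integers $\Gamma=[l,l')\subset[n,2n)$, define
$$D_\Gamma^k=\sum_{l\le j_1<\dots<j_k<l'}M_{j_k}\cdots M_{j_1},\qquad D^0_\Gamma=1,\qquad \delta_\Gamma=n^{-\alpha}|\Gamma|^{1/2}\le1 .$$
The following estimate is proved in the appendix.

**Lemma 4.1.** *For every $\nu\ge1$ and $z\in\mathscr C$,*
$$\|D^1_\Gamma z\|\le C_\nu\,\delta_\Gamma\log n\,\big(\|z\|+n^{-\nu}[z]_l\big),$$
*where $C_\nu$ does not depend on $n$, $\Gamma$ or $z$.*

**Step 3.** We claim that, for all $k,\nu\ge1$,

$$\|D_\Gamma^kz\|\le C_{k,\nu}\big(\delta_\Gamma^k(\log n)^{2k-1}\|z\|+n^{-\nu}[z]_l\big). \tag{4.2}$$

The case $k=1$ follows from Lemma 4.1. For $k\ge2$, bisect $\Gamma$ repeatedly into nearly equal parts, down to singletons. Group the tuples $(j_1,\dots,j_k)$ by the smallest interval $\Gamma'$ of this tree that contains them. With $\Gamma'_-$ and $\Gamma'_+$ the two parts of $\Gamma'$, this gives
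$$D_\Gamma^k=\sum_{\Gamma'}\sum_{i=1}^{k-1}D^i_{\Gamma'_+}D^{k-i}_{\Gamma'_-}.$$

By (4.1), $[D^{k-i}_{\Gamma'_-}z]_{\min\Gamma'_+}\le(Cn)^k[z]_l$. Applying the induction hypothesis twice, with exponent $\nu+k+1$, we obtain
$$\|D^i_{\Gamma'_+}D^{k-i}_{\Gamma'_-}z\|\le C\delta_{\Gamma'}^k(\log n)^{2k-2}\|z\|+Cn^{-\nu-1}[z]_l .$$
There are at most $n$ intervals $\Gamma'$, in $O(\log n)$ generations. Within each generation $\sum\delta_{\Gamma'}^k\le\delta_\Gamma^k$, because $k\ge2$. This proves (4.2).

**Step 4.** Fix $k$ with $k(\alpha-\frac12)\ge2$. Put $f=S_n\xi$, and define the truncated expansions
$$f_l=\sum_{i=0}^k(-1)^iD^i_{[n,l)}f,\qquad n\le l\le2n .$$
Then $f_n=f$ and
$$f_{l+1}=(1-M_l)f_l+(-1)^kM_lD^k_{[n,l)}f .$$
The products $(1-M_{2n-1})\cdots(1-M_{l+1})=S_{2n}S_{l+1}^{-1}$ have norm at most $\sqrt2$, by (2.4). Therefore
$$\|S_{2n}\xi-f_{2n}\|\le C\sum_{l=n}^{2n-1}\|D^k_{[n,l)}f\| .$$

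Put $\varepsilon_n=n^{1/2-\alpha}\log^2n$. From (4.1) and (4.2) with $\nu=2$,
$$\|S_{2n}\xi-S_n\xi\|\le C\Big(\sum_{i=1}^k\varepsilon_n^i+n\varepsilon_n^k+n^{-1}\Big)\|\xi\|_\infty .$$
The right side is summable over $n=4,8,16,\dots$, which proves (ii). ∎

## 5. Appendix

We use the noncommutative Burkholder–Gundy inequality of Pisier and Xu [11], with constants of optimal order; see [6] and [12, Theorem 2.3]. For a finite martingale difference sequence $(d_i)$ and $2\le q<\infty$, it states that each of
$$\Big\|\sum_id_i\Big\|_q\qquad\text{and}\qquad\max\Big\{\Big\|\Big(\sum_i|d_i|^2\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\sum_i|d_i^*|^2\Big)^{1/2}\Big\|_q\Big\}$$
is at most $Cq$ times the other, with $C$ absolute. Conditioned square functions are studied in [12]; we derive the one estimate we need.

**Lemma 5.1.** *Let $a=\sum_id_i$ be a finite sum of martingale differences for conditional expectations $\mathcal E_i$, with $\|a\|_\infty\le1$. Put $\mathsf s^2=\sum_i\mathcal E_{i-1}|d_i|^2$. Then, with an absolute constant $C_1$,*
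$$\|\mathsf s\|_q\le C_1q\,\|a\|^{2/q},\qquad q=2,4,8,\dots$$

*Proof.* The case $q=2$ is immediate. Let $\mathsf S^2=\sum_i|d_i|^2$, so that $\|\mathsf S\|_q\le Cq\|a\|_q\le Cq\|a\|^{2/q}$. Since $\|d_i\|_\infty\le2$, the self-adjoint martingale differences $v_i=|d_i|^2-\mathcal E_{i-1}|d_i|^2$ satisfy $\sum_iv_i^2\le8(\mathsf S^2+\mathsf s^2)$. If the assertion holds for $q$, then
$$\|\mathsf s\|_{2q}^2\le\|\mathsf S\|_{2q}^2+\Big\|\sum_iv_i\Big\|_q\le\|\mathsf S\|_{2q}^2+Cq\big(\|\mathsf S\|_q+\|\mathsf s\|_q\big)\le C(1+C_1)q^2\|a\|^{2/q}.$$
For $C_1$ large enough, this is the assertion for $2q$. ∎

**Proof of Lemma 4.1.**

**Step 1.** We freeze the operators $P_t$. For $I\in\mathcal D_l$, let $P^I$ be the operator $P_{\max I}$ built from the weight $E^Ig$. For $t\in I$ it commutes with $E_t$ and satisfies $\|P_t-P^IE_t\|\le Cn^{-\alpha}$. The vectors $z_I=P^I\Delta_Iz$ lie in $\Delta_IH$, and

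$$\sum_I\|z_I\|^2\le4\|z\|^2,\qquad \|z_I\|_\infty\le3[z]_l. \tag{5.1}$$

For an operator $X$, which may depend on $I$, put
$$T(X)=\sum_{I\in\mathcal D_l}\sum_{j\in\Gamma}\ \sum_{J\in\mathcal D_j,\,J\subset I}\Delta_{J^+}X\Delta_{J^-}z_I=\sum_{I\in\mathcal D_l}\ \sum_{J\in\mathcal D_{l'},\,J\subset I}\Delta_JXE_{\min J}z_I .$$
The first expression gives

$$\|T(X)\|\le2|\Gamma|\,\|z\|\max_I\|X\|. \tag{5.2}$$

By (2.2),
$$\|D^1_\Gamma z-T(Z)\|\le C|\Gamma|n^{-2\alpha}\|z\|\le C\delta_\Gamma\|z\| .$$
So it suffices to estimate $T(Z)$.

**Step 2.** We isolate the first-order terms. We have $Z=\int_0^\infty L_{a_t}R_{a_t}\,dt$ with $a_t=e^{-t(1+g)/2}$. Here $\|a_t\|_\infty\le e^{-t/2}$, and Duhamel's formula gives $\omega_j(a_t)\le te^{-t/2}\omega_j(g)$. It is therefore enough to estimate $T(L_aR_a)$ when
$$a=a^*,\qquad \|a\|_\infty\le1,\qquad \omega_j(a)\le(1+j)^{-\alpha}.$$

On each $I$, write $a=a'+a''$ with $a''=E^Ia$, so that $\|a'\|_\infty\le n^{-\alpha}$. Then $T(L_{a''}R_{a''})=0$, and (5.2) bounds $\|T(L_{a'}R_{a'})\|$ by $2\delta_\Gamma\|z\|$. The involution exchanges the two mixed terms and replaces $z_I$ by $z_I^*$, which also satisfy (5.1). We thus consider only $T(L_{a'}R_{a''})$.

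For $0\le i\le\lceil\log_2l\rceil$, let $I_i$ be the dyadic interval of level $\min\{2^i,l\}$ containing $I$. Put $b_0=E^{I_0}a$ and $b_i=E^{I_i}a-E^{I_{i-1}}a$. Then
$$a''=\sum_ib_i,\qquad b_i\in\mathscr C^{I_i},\qquad \|b_i\|_\infty\le C2^{-i\alpha}.$$

**Step 3.** Fix $i$. We enlarge the filtration so that it contains $b_i$ from the start. For $t\in I_i$, put $\widetilde E_t=E^{[t,\max I_i]}$, and let $\widetilde\Delta_J$ denote the increments of this increasing family. For $J\subset I$,
$$\Delta_J=\Delta_J\widetilde\Delta_J,\qquad \widetilde\Delta_Ja'=\widetilde\Delta_Ja,\qquad E_{\min J}z_I=\widetilde E_{\min J}z_I .$$
The bimodule property and the Kadison–Schwarz inequality give
$$\|T(L_{a'}R_{b_i})\|^2\le C2^{-2i\alpha}\sum_{I,J}\big\|(\widetilde\Delta_Ja)\,\widetilde E_{\min J}z_I\big\|^2\le C2^{-2i\alpha}\sum_Im(\mathsf s_I^2z_Iz_I^*).$$
Here $J$ runs over the intervals of $\mathcal D_{l'}$ in $I$, and $\mathsf s_I^2=\sum_J\widetilde E_{\min J}|\widetilde\Delta_Ja|^2$.

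Now $\widetilde\Delta_Ia=\widetilde E_{\max I}a'$, so $\|\widetilde\Delta_Ia\|_\infty\le n^{-\alpha}$. The vectors $\widetilde\Delta_Ia$ that share an ancestor $I_i$ are orthogonal increments of $a$. There are at most $2^{2^i}$ ancestors, so $\sum_I\|\widetilde\Delta_Ia\|^2\le2^{2^i}$.

Let $q$ be the least power of two exceeding $4+2^i+\nu\log n$, and let $1/r=1/2-1/q$. Lemma 5.1 and (5.1) yield
$$\Big(\sum_I\|\mathsf s_I\|_q^q\Big)^{1/q}\le C_1q\,n^{-\alpha(1-2/q)}\,2^{2^i/q}\le Cq\,n^{-\alpha},$$
$$\Big(\sum_I\|z_I\|_r^r\Big)^{1/r}\le C\|z\|^{1-2/q}[z]_l^{2/q}\le C\big(\|z\|+n^{-\nu}[z]_l\big).$$
Combining Hölder's inequality with the alternative bound (5.2), we obtain
$$\|T(L_{a'}R_{b_i})\|\le C_\nu\,n^{-\alpha}2^{-i\alpha}\min\{|\Gamma|,\,2^i+\log n\}\big(\|z\|+n^{-\nu}[z]_l\big).$$
The minimum is at most $|\Gamma|^{1/2}2^{i/2}+\log n$. Since $\alpha>1/2$, summation over $i$ proves the lemma. ∎
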